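# Beyond the Loss Threshold: Optimal Preconditioning from Prediction-Trained Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator trained to predict solutions can also be used to precondition an iterative solver. The existing guarantee for this reuse needs a network without activations, a Fourier-diagonal system, and a loss below a threshold that vanishes under mesh refinement. We remove all three restrictions. From forward evaluations of an arbitrary network, we build a preconditioner for any nonsingular system with condition number at most $1+2\rho$, where $\rho$ is a normalized prediction error. The earlier bound is $(1+\rho)/(1-\rho)$ and requires $\rho<1$. Ours holds for every $\rho$ and is within an additive constant 1 of the best possible. For Helmholtz and convection–diffusion problems, a fixed small loss gives mesh-independent GMRES convergence. For positive definite systems, we determine up to absolute constants how many matrix–vector products are needed, given a predictor with a prescribed loss. The construction extends to Newton systems of nonlinear PDEs.

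## 1 Introduction

Many computational tasks require solving one partial differential equation (PDE) for many sources. Surrogates such as the Fourier neural operator (FNO) (Li et al., 2021) make each solve cheap, but their accuracy is limited. When more digits are needed, an iterative solver takes over, and its cost depends on the preconditioner.

Consider a discretized problem

$$\mathcal N(u)=s,\qquad u,s\in\mathbb R^n,$$

with solution map $\mathcal G=\mathcal N^{-1}$ and a trained network $\mathcal G_\theta\approx\mathcal G$. The derivative of $\mathcal G$ inverts the system matrix $A=\mathrm D\mathcal N(u)$, which suggests looking for a preconditioner in the Jacobian $J$ of the network. Anonymous (2026, Theorem 2.2) make this precise for an FNO without activations and a Fourier-diagonal $A$ with eigenvalues $a_\xi$. Let $\varepsilon$ bound the training loss, let $S_N$ be the empirical source spectrum, and put $\rho=\max_\xi|a_\xi|\sqrt{\varepsilon/S_N(\xi)}$. They prove

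$$\rho<\frac{\kappa_2(A)-1}{\kappa_2(A)+1}\quad\Longrightarrow\quad\kappa_2(JA)\le\frac{1+\rho}{1-\rho}<\kappa_2(A).\tag{1}$$

For general FNOs they propose *purification*, which keeps the moduli of the Fourier diagonal of $J$. For symmetric positive definite (SPD) Fourier-diagonal systems, they show that it optimizes the first GMRES step among preconditioners with those moduli.

Equation 1 excludes nonlinear networks and variable coefficients. Moreover, for a second-order problem with mesh size $h$ and source covariance $(-\Delta+\tau^2)^{-\gamma}$, it requires $\varepsilon=O(h^{2\gamma+4})$. This leaves a basic question open: *How much acceleration does a given prediction loss guarantee, when nothing else is known about the network?*

We answer it in two stages. First, we differentiate the network along curves that preserve the source distribution, so that the prediction loss controls the error of the derivative. Second, we add a floor to the result in the directions that the loss leaves uncertain.

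### 1.1 Contributions

- We extract an approximate inverse from any measurable network. For linear PDEs, its expected weighted squared error is at most the prediction loss (Lemma 2.1).
- We replace the bound in Equation 1 by $1+2\rho$, for every $\rho$ and every nonsingular $A$. In the original setting, the admissible loss grows by the factor $(\kappa_2(A)+1)^2/4$, and the new threshold is optimal within a factor 2 (Theorem 2.2).
- We obtain condition numbers $1+O(\varepsilon^\vartheta)$ uniformly in the mesh, with an explicit exponent that is optimal under the stated hypotheses (Theorem 2.3, Corollary 3.1).
- For coercive symmetric systems of norm at most $\Lambda$, we show that reducing the error by $e^{-T}$ takes
$$\Theta\big(\sqrt\Lambda\;\varepsilon^{1/(2\gamma+4)}\;T^{1-1/(2\gamma+4)}\big)$$
matrix–vector products in the high-dimensional regime. The lower bound covers all deterministic algorithms with full access to the network (Theorem 2.4).

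### 1.2 Related Work

**Guarantees for learned preconditioners.** Anonymous (2026) is the closest work. He & Mou (2026) use a bound of the same form, under the assumption that the learned preconditioner gives a contraction. For hybrid solvers, Cui et al. (2025) and Hu & Jin (2026) derive rates from the network's action on frequency components, and van Beek et al. (2027) give a two-grid analysis. Chan & Li (2026) deduce a stability condition from a generalization bound and check a second required condition numerically. Our only hypothesis on the network is its mean-square error.

**Derivatives from function values.** Correlated Gaussian inputs and finite differences have recently been used to create derivative labels for training (*Derivative-informed operator learning without derivative data*, 2027). We instead probe a network that is already trained, in the spirit of program self-correction (Blum et al., 1993). Our probe combines the Maurey–Pisier rotation (Pisier, 1986) with the random frame and radius of Genz & Monahan (1998).

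**Regularization and Krylov complexity.** Our floor is related to robust least squares (El Ghaoui & Lebret, 1997) and to the shift in Nyström preconditioning (Frangella et al., 2023). Removing outlying eigenvalues with polynomial factors is classical (Axelsson & Lindskog, 1986). Our complexity lower bound adapts the resisting oracle and tridiagonal instance of Nemirovsky (1992) and Nesterov (2004). Dereziński et al. (2026) give lower bounds for randomized solvers. In these works the solver has no predictor.

## 2 Method

We equip $\mathbb R^n$ with the discrete $L^2$ inner product. Covariances and orthonormal bases refer to it, and matrix norms are unaffected by this scaling. A *multiplier* is a real matrix that is diagonal in the Fourier basis. Sources follow $s\sim N(0,\Sigma)$ for an SPD multiplier $\Sigma$. The network is any measurable map with

$$\mathbb E\|\mathcal G_\theta(s)-\mathcal G(s)\|^2\le\varepsilon,\qquad \varepsilon>0.\tag{2}$$

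For nonlinear PDEs, $A=\mathrm D\mathcal G(s)^{-1}$ denotes the Newton matrix at the solution.

Let $\Pi$ be a multiplier that is an orthogonal projector of rank $r$, and write $\Pi^\perp=I-\Pi$. For $\eta>0$, we call a matrix $J$ *$\eta$-accurate on $\Pi$* if

$$\|(J-A^{-1})\Pi\Sigma^{1/2}\|_F^2\le\eta.\tag{3}$$

Our upper bounds use the network only through Equation 3. In the setting of Equation 1, take $\Sigma$ with eigenvalues $S_N(\xi)$ and $\Pi=I$. Parseval's identity then shows that the left side of Equation 3 is the training loss, so that setting is included with $\eta=\varepsilon$.

### 2.1 Probing a Nonlinear Neural Operator

The pointwise Jacobian of a nonlinear network need not satisfy Equation 3. Let $A$ be a multiplier. Choose a continuous function $\phi$ with finitely many linear pieces that satisfies $|\phi(x)-x|\le\sqrt\varepsilon$ and is flat outside a set of tiny Gaussian measure. Applied entrywise, it gives a two-layer ReLU FNO $s\mapsto A^{-1}\phi(s)$, with biases and all modes retained. This network satisfies Equation 2, yet its Jacobian vanishes with probability arbitrarily close to one. So does the purified Jacobian.

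We therefore use function values. For $z\in\operatorname{ran}\Pi$, consider the closed curve

$$s_t(z)=\Pi^\perp s+\cos t\;\Pi s+\sin t\;\Sigma^{1/2}z.$$

Independently of each other and of $s$, draw a uniformly random orthonormal basis $z_1,\dots,z_r$ of $\operatorname{ran}\Pi$ and a radius $R\sim\chi_{r+2}$. For an integer $m\ge1$, define $J$ by $J\Pi^\perp=0$ and

$$J\Sigma^{1/2}z_i=\frac1R\sum_{j=1}^{2m}w_j\,\mathcal G_\theta\big(s_{t_j}(Rz_i)\big),\qquad t_j=\frac{2\pi j}{2m+1},\quad w_j=\frac{(-1)^{j+1}}{2\sin(t_j/2)}.\tag{4}$$

The weights differentiate the trigonometric interpolant at $t=0$. The probe costs $2mr$ forward evaluations, and for a linear network it returns the Jacobian times $\Pi$.

**Lemma 2.1.** *Assume Equation 2, and let $X$ be the left side of Equation 3 for the probe $J$.*

*(a) If the PDE is linear and $m=1$, then $\mathbb EX\le\varepsilon$.*

*(b) Let $\mathcal G\in C^p$ with $p\ge2$. Suppose that $H\ge\sqrt\varepsilon$ and*

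$$\mathbb E\big\|\partial_t^p\,\mathcal G(s_t(z))|_{t=0}\big\|^2\le H^2\tag{5}$$

*for an independent standard Gaussian $z$ in $\operatorname{ran}\Pi$. With $m=\lfloor(H/\sqrt\varepsilon)^{1/p}\rfloor$, we have $\mathbb EX\le9H^{2/p}\varepsilon^{1-1/p}$.*

*Proof.* See Appendix A.1.

By Markov's inequality, Equation 3 holds with probability at least $1-\delta$ when $\eta$ is the stated bound divided by $\delta$. In case (a), $s$ is an auxiliary draw and one probe serves all right-hand sides. In case (b), $s$ is the source to be solved for. Smoothness is required only of the true solution map.

### 2.2 Preconditioning at Every Loss Level

The bound in Equation 1 diverges at $\rho=1$ because $J$ can become singular there. We prevent this by taking the matrix modulus of $J$ with a floor.

In the lower bounds, a *rule* is any map that produces a preconditioner from $J$, $\Sigma$ and the stated scalar parameters. Our hard instances use the linear network $s\mapsto Js$, so further network evaluations would not help.

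**Theorem 2.2.** *Let $A$ be any nonsingular real matrix, let $J$ be $\eta$-accurate on $I$, and let $\rho\ge\sqrt\eta\,\|\Sigma^{-1/2}A\|$. Then*

$$M=\big(J^\top J+(1+\rho^{-1})\,\eta\,\Sigma^{-1}\big)^{1/2}\qquad\text{satisfies}\qquad\kappa_2(MA)\le1+2\rho.\tag{6}$$

*This is nearly optimal in two senses.*

*(a) For each $\rho>0$, no rule guarantees a bound smaller than $\rho+\sqrt{1+\rho^2}$.*

*(b) Equation 6 gives $\kappa_2(MA)<\kappa_2(A)$ whenever $\rho<(\kappa_2(A)-1)/2$. No rule guarantees this reduction at $\rho=(\kappa_2(A)-1)/\sqrt2$, even when $A$ and $J$ are SPD multipliers.*

*Proof.* See Appendix A.2.

The square root need not be computed. Conjugate gradients (CG) applied to $A^\top M^2Au=A^\top M^2s$ uses only $M^2$. The Chebyshev bound (Saad, 2003) then gives, also for indefinite and nonsymmetric $A$,

$$\|M(s-Au_k)\|\le2\Big(\frac{\rho}{1+\rho}\Big)^k\|M(s-Au_0)\|.$$

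In the setting of Equation 1, the two definitions of $\rho$ agree. If $J$ has Fourier eigenvalues $\psi_\xi$, then $M$ has eigenvalues $\big(|\psi_\xi|^2+(1+\rho^{-1})\varepsilon/S_N(\xi)\big)^{1/2}$. Thus $M$ is the purified Jacobian with a floor, and it costs the same to apply.

### 2.3 Removing the Mesh Dependence

The quantity $\rho$ still grows under refinement, because the loss says little about high frequencies. On those frequencies we use a fast Poisson solver (Concus & Golub, 1973).

From now on, $\Sigma=L^{-\gamma}$ with $\gamma>0$ and $L$ an SPD multiplier, such as $-\Delta_h+\tau^2I$. Let $\Pi_t$ project onto the eigenvectors of $L$ with eigenvalue at most $t$. Functions of $L$ are defined spectrally.

**Theorem 2.3.** *Suppose that $a>b\ge0$, $\beta>0$, and*

$$\|(A^{-1}-L^{-1})L^a\|\le\beta,\qquad\|L^{-b}A\|\le\Lambda.\tag{7}$$

*Let $J$ be $\eta$-accurate on $\Pi_\omega$, where $\omega=(\beta^2/\eta)^{1/(\gamma+2a)}$. Define*

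$$B=J\Pi_\omega+L^{-1}\Pi_\omega^\perp,\qquad W=\sqrt2\min\{\sqrt\eta\,L^{\gamma/2},\,\beta L^{-a}\},\qquad\rho=\sqrt2\,\Lambda\beta\Big(\frac\eta{\beta^2}\Big)^{\frac{a-b}{\gamma+2a}},$$

*and $M=(B^\top B+(1+\rho^{-1})W^2)^{1/2}$. Then*

$$\kappa_2(MA)\le1+2\rho,\qquad\|I-BA\|\le\rho.$$

*In particular, $k$ steps of GMRES on $BAu=Bs$ reduce its residual by a factor of at most $\rho^k$.*

*Conversely, let $b=1$, $\Lambda=2$, $\rho\le1$ and $n\ge2$, and let $L$ have an eigenvalue in $[\omega/2,\omega]$. Then no rule guarantees a condition number smaller than $1+2^{-(\gamma+5)/2}\rho$.*

*Proof.* See Appendix A.3.

For the discrete Laplacian in $d$ dimensions, $\Pi_\omega$ has rank $r=O(1+\omega^{d/2})$. At fixed $\eta$ and $\beta$, the number of probed directions is therefore bounded independently of $h$. Applying $B$ costs $O(nr+n\log n)$.

### 2.4 Optimal Iteration Counts

Condition numbers do not use the full strength of Equation 3. A Frobenius bound also limits the *number* of poorly learned directions, and a Krylov method can exploit this. We quantify the gain for symmetric matrices with

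$$L\preceq A\preceq\Lambda I.\tag{8}$$

After scaling, this class includes diffusion problems with rough coefficients of any contrast.

Given a target error $e^{-T}$, set

$$\omega=(T/\eta)^{1/(\gamma+2)},\qquad K=T\sqrt{\Lambda/\omega}=\sqrt\Lambda\;\eta^{1/(2\gamma+4)}\;T^{1-1/(2\gamma+4)}.$$

Let $Z$ minimize $\|(Z-\Pi_\omega J\Pi_\omega)\Sigma^{1/2}\|_F$ over symmetric matrices with $Z=\Pi_\omega Z\Pi_\omega$ and $0\preceq Z\preceq L^{-1}$. This is a convex problem in an $r\times r$ matrix, and it does not involve $A$. The preconditioner is

$$M=4Z+8E_\omega,\qquad E_t=\max\{L,tI\}^{-1}.\tag{9}$$

**Theorem 2.4.** *Let $T\ge3$ and $\Lambda\ge\max\{8\omega,\|L\|\}$.*

*(a) Suppose that $A$ satisfies Equation 8 and $J$ is $\eta$-accurate on $\Pi_\omega$. Then CG preconditioned by Equation 9 reduces the $A$-norm error by $e^{-T}$ within $10K$ steps. The same holds for the residual of GMRES applied to $M^{1/2}AM^{1/2}$. If also $A\preceq\chi L$, then $\min\{10K,\,13T\sqrt\chi\}$ steps suffice.*

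*(b) Suppose that $L$ has at least $K$ eigenvalues in $[\omega,2\omega]$. There are a linear network and a right-hand side with the following property. For every deterministic algorithm that knows both and uses at most $K/12-1$ products with $A$, some $A$ satisfying Equation 8 gives the network loss at most $\eta$ and the output a relative $A$-norm error greater than $e^{-T}$.*

*Proof.* See Appendix A.4.

A deterministic algorithm that knows the network may use $\mathbb EJ$, which is $\varepsilon$-accurate by Lemma 2.1(a) and Jensen's inequality. With $\eta=\varepsilon$, the two parts therefore match in the same model of computation. Since $K$ grows sublinearly in $T$, each additional digit of accuracy costs fewer iterations.

## 3 Model Problems

We now apply the theory to periodic versions of the problem types studied by Anonymous (2026). Throughout, $L=-\Delta_h+\tau^2I$ on a uniform grid, with $\tau>0$.

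### 3.1 Poisson1D: comparing the thresholds

Their activation-free model has $n=128$, reported loss $7.2\times10^{-9}$, and expected source spectrum $625/((2\pi\xi)^2+1)$. For illustration, we use this spectrum in place of the unreported empirical one. The highest mode has $a_\xi=4n^2$, which gives $\rho\approx89$. Equation 1 does not apply. Theorem 2.2 bounds the condition number by about $180$, against $\kappa_2(A)\approx1660$.

### 3.2 Helmholtz and convection–diffusion: variable coefficients

Let

$$A=L+V,\qquad V=\sum_j\operatorname{diag}(c_j)\,\partial_j^h+\operatorname{diag}(c),$$

where $\partial_j^h$ are centered differences and $c_j,c$ are fixed real periodic $C^2$ functions. The matrix $A$ may be indefinite or nonsymmetric.

**Corollary 3.1.** *Assume Equation 2, and suppose that $\|A^{-1}\|$ is bounded uniformly in $h$. With probability at least $1-\delta$, the upper bounds of Theorem 2.3 hold with*

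$$\rho=C(\varepsilon/\delta)^{1/(2\gamma+6)},\qquad\text{or with}\qquad\rho=C(\varepsilon/\delta)^{1/(\gamma+4)}\quad\text{if all }c_j=0.$$

*The constant $C$ is independent of $h$ and of the network.*

*Proof.* See Appendix A.5.

One sufficiently small loss level thus gives GMRES convergence on every mesh, and the convergence factor tends to zero with the loss.

### 3.3 Darcy2D: rough nonlinear diffusion

The flux $(1+u^2)\nabla u$ is the gradient of $u+u^3/3$. We accordingly discretize the two-dimensional nonlinear Darcy equation as

$$A_0(u+u^3/3)=s,\qquad A_0=A_0^\top\succeq\sigma L,\quad\sigma>0.$$

Here $A_0$ is the linear diffusion matrix with its constant mode corrected. The permeability needs only a positive lower bound.

**Corollary 3.2.** *Assume Equation 2 with $\varepsilon\le1$, and fix an integer $p\ge2$. With probability at least $1-\delta$ over the source and the probe, Theorem 2.3 gives a preconditioner for the Newton matrix with*

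$$\kappa_2(MA)\le1+C\|A\|\big(\varepsilon^{1-1/p}/\delta\big)^{1/(2\gamma+2)},$$

*where $C$ depends only on $p,\gamma,\tau,\sigma$.*

*Proof.* See Appendix A.6.

Compared with $\kappa_2(A)=\|A\|\|A^{-1}\|$, the factor $\|A^{-1}\|$ is replaced by a power of the loss, uniformly in the mesh and the contrast.

## 4 Conclusion and Discussion

A prediction-trained network of any architecture yields a preconditioner whose quality is controlled by its loss. The pointwise Jacobian can miss this information, but probing along distribution-preserving curves recovers it. Adding a floor then gives nearly optimal condition numbers and, for coercive symmetric systems, iteration counts of optimal order.

Several limitations remain. Outside the setting of Equation 1, we use the population loss under Gaussian sources, since a nonlinear network can memorize its training set. The constructions need upper bounds on the loss and on the stated operator constants. The lower bounds concern classes of matrices rather than individual differential operators, and Theorem 2.4(b) is proved only for deterministic algorithms. For nonlinear PDEs we treat the Newton matrix at the solution, and we have not verified Equation 5 for nonlinear convection. All results assume exact arithmetic, and we report no experiments.

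## A Proofs

### A.1 Proof of Lemma 2.1

For a $2\pi$-periodic function $f$, write $(\mathcal D_mf)(t)=\sum_jw_jf(t+t_j)$, and let $\|f\|_{\mathbb T}^2$ be the mean of $\|f(t)\|^2$ over a period. Put

$$f(t)=\mathcal G(s_t(z)),\qquad f_\theta(t)=\mathcal G_\theta(s_t(z)),\qquad\Delta(s,z)=\mathcal D_mf_\theta(0)-f'(0).$$

**Averaging over the frame.** Since $f'(0)=A^{-1}\Sigma^{1/2}z$, we have

$$X=R^{-2}\sum_{i=1}^r\|\Delta(s,Rz_i)\|^2.$$

Each $z_i$ is uniform on the unit sphere, and the $\chi_{r+2}$ density is $R^2/r$ times the $\chi_r$ density. Hence $\mathbb EX=\mathbb E\|\Delta(s,z)\|^2$, where $z$ is now a standard Gaussian in $\operatorname{ran}\Pi$, independent of $s$.

**Averaging along the curve.** The map

$$(s,z)\mapsto\big(s_t(z),\;\cos t\;z-\sin t\;\Sigma^{-1/2}\Pi s\big)$$

fixes $\Pi^\perp s$ and rotates the independent standard Gaussians $\Sigma^{-1/2}\Pi s$ and $z$. It therefore preserves the joint law. It also shifts the parameter of the curve by $t$. Averaging over $t$ gives

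$$\mathbb EX=\mathbb E\|\mathcal D_mf_\theta-f'\|_{\mathbb T}^2,\qquad\mathbb E\|f_\theta-f\|_{\mathbb T}^2\le\varepsilon,$$

and, in case (b), $\mathbb E\|f^{(p)}\|_{\mathbb T}^2\le H^2$.

**Differentiation error.** The interpolant of $e^{ikt}$ at $2m+1$ equispaced nodes is $e^{i\tilde kt}$, where $\tilde k\equiv k\pmod{2m+1}$ and $|\tilde k|\le m$. Thus $\mathcal D_m$ multiplies the $k$-th Fourier coefficient by $i\tilde k$, and its norm is $m$.

In case (a), $f$ has degree at most one, so $\mathcal D_1f=f'$. Therefore $\mathbb EX=\mathbb E\|\mathcal D_1(f_\theta-f)\|_{\mathbb T}^2\le\varepsilon$.

In case (b), $\tilde k=k$ for $|k|\le m$. For the other frequencies, $|\tilde k-k|\le2|k|\le2(m+1)^{1-p}|k|^p$. Parseval's identity and the triangle inequality give

$$(\mathbb EX)^{1/2}\le m\sqrt\varepsilon+2(m+1)^{1-p}H\le3H^{1/p}\varepsilon^{(1-1/p)/2}.\qquad\square$$

### A.2 Proof of Theorem 2.2

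**Lemma A.1.** *Let $W$ be SPD. Suppose that $\|(B-A^{-1})y\|\le\|Wy\|$ for all $y$, and that $\rho\ge\|WA\|$. Then $\|I-BA\|\le\rho$, and $M=(B^\top B+(1+\rho^{-1})W^2)^{1/2}$ satisfies $\kappa_2(MA)\le1+2\rho$.*

*Proof.* For a unit vector $x$, put $v=\|BAx\|$ and $w=\|WAx\|$. Taking $y=Ax$ gives $|v-1|\le\|BAx-x\|\le w\le\rho$. This proves the first claim and shows that

$$\|MAx\|^2=v^2+\frac{1+\rho}{\rho}w^2\le(1+\rho)(1+2\rho).$$

By the Cauchy–Schwarz inequality,

$$1\le(v+w)^2\le\Big(1+\frac\rho{1+\rho}\Big)\|MAx\|^2.$$

Hence $\|MAx\|^2\ge(1+\rho)/(1+2\rho)$. The ratio of the two bounds is $(1+2\rho)^2$. $\square$

**Upper bound.** The Frobenius norm dominates the operator norm. Equation 3 therefore lets us apply Lemma A.1 with $B=J$ and $W=\sqrt\eta\,\Sigma^{-1/2}$, which proves Equation 6.

**Two indistinguishable systems.** For any nonsingular $M$, we have $A_+^{-1}A_-=(MA_+)^{-1}(MA_-)$. Submultiplicativity gives

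$$\max_\pm\kappa_2(MA_\pm)\ge\sqrt{\kappa_2(A_+^{-1}A_-)}.\tag{10}$$

For (a), take $n=2$, $\Sigma=I$, $\eta=1$ and $0<c<\rho$. Let

$$J=\begin{pmatrix}1/c&0\\0&y\end{pmatrix},\qquad A_\pm^{-1}=\begin{pmatrix}1/c&0\\\pm1&y\end{pmatrix},\qquad\text{so that}\qquad A_+^{-1}A_-=\begin{pmatrix}1&0\\2c&1\end{pmatrix}.$$

The matrix $J$ is $1$-accurate for both systems. Since $\|A_\pm\|\to c$ as $y\to\infty$, both are admissible for large $y$. The last matrix has singular values $\sqrt{1+c^2}\pm c$, whose product is one. Equation 10 gives the lower bound $c+\sqrt{1+c^2}$, and we let $c\uparrow\rho$.

For (b), take a one-dimensional grid of even size. Let $Q_1$ and $Q_2$ project onto the constant and alternating modes. For $0<\alpha<1$, put

$$\Sigma=J=I,\qquad A_\pm^{-1}=I\pm\alpha(Q_1-Q_2).$$

Both systems have $\eta=2\alpha^2$, $\rho=\sqrt2\alpha/(1-\alpha)$ and $\kappa_2(A_\pm)=(1+\alpha)/(1-\alpha)=1+\sqrt2\rho$. Moreover, $\kappa_2(A_+^{-1}A_-)=\kappa_2(A_\pm)^2$. By Equation 10, no $M$ reduces both condition numbers. $\square$

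### A.3 Proof of Theorem 2.3

**Upper bound.** The two functions defining $W$ cross at $\omega$. Equations 3 and 7 give

$$\|(B-A^{-1})y\|\le\sqrt\eta\,\|L^{\gamma/2}\Pi_\omega y\|+\beta\|L^{-a}\Pi_\omega^\perp y\|\le\|Wy\|.$$

The function $\ell^b\min\{\sqrt\eta\,\ell^{\gamma/2},\beta\ell^{-a}\}$ is largest at $\ell=\omega$. Therefore

$$\|WA\|\le\Lambda\|WL^b\|\le\sqrt2\,\Lambda\beta\,\omega^{b-a}=\rho,$$

and Lemma A.1 applies. The GMRES bound follows by using the residual polynomial $(1-x)^k$.

**Lower bound.** Let $Q$ project onto a real eigenvector of $L$ with eigenvalue $\ell\in[\omega/2,\omega]$. Put

$$J=L^{-1},\qquad A_\pm^{-1}=L^{-1}(I\pm\alpha Q),\qquad\alpha=2^{-1-\gamma/2}\beta\omega^{1-a}=2^{-(\gamma+5)/2}\rho\le\tfrac12.$$

Equation 3 holds for both systems, because $\alpha\ell^{-1-\gamma/2}\le\beta\omega^{-a-\gamma/2}=\sqrt\eta$. Equation 7 holds because $\alpha\ell^{a-1}\le\beta$ and $\|L^{-1}A_\pm\|\le2$. Equation 10 now gives the lower bound $\sqrt{(1+\alpha)/(1-\alpha)}\ge1+\alpha$. $\square$

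### A.4 Proof of Theorem 2.4

Write $q=\gamma+2$, so that $\eta\omega^q=T$.

**Accuracy at each frequency scale.** The matrix $\Pi_\omega A^{-1}\Pi_\omega$ lies in the closed convex set over which $Z$ is chosen. Projection onto this set is nonexpansive in the weighted Frobenius norm, so

$$\|(Z-\Pi_\omega A^{-1}\Pi_\omega)\Sigma^{1/2}\|_F^2\le\eta.$$

For $0<t\le\omega$, the symmetric matrix $F_t=\Pi_t(A^{-1}-Z)\Pi_t$ consequently satisfies $\|F_t\|_F^2\le\eta t^\gamma$. At most $\eta t^q=T(t/\omega)^q$ of its eigenvalues exceed $1/t$ in modulus. Let $\mathcal V_t$ be the orthogonal complement of the corresponding eigenvectors. These eigenvectors lie in $\operatorname{ran}\Pi_t$, so

$$|\langle x,F_tx\rangle|\le t^{-1}\|\Pi_tx\|^2\le\langle x,E_tx\rangle,\qquad x\in\mathcal V_t.\tag{11}$$

Every symmetric $P$ with $0\preceq P\preceq L^{-1}$ satisfies $\Pi_t^\perp P\Pi_t^\perp\preceq E_t$. The triangle inequality for the $P$-seminorm then yields

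$$P\preceq2\Pi_tP\Pi_t+2E_t,\qquad\Pi_tP\Pi_t\preceq2P+2E_t.\tag{12}$$

This applies to both $P=A^{-1}$ and $P=Z$.

**Counting small eigenvalues.** We use Equations 11 and 12 together with $E_t\preceq(\omega/t)E_\omega$. As quadratic forms on $\mathcal V_t$,

$$A^{-1}\le2\Pi_tA^{-1}\Pi_t+2E_t\le2\Pi_tZ\Pi_t+4E_t\le4Z+8E_t\le\frac\omega tM.$$

The eigenvalues of $MA$ are those of the SPD pencil $(M,A^{-1})$. By the Courant–Fischer theorem, for each $x\in(0,1]$ at most $Tx^q$ of them are smaller than $x$. The eigenvalues $\lambda_1\le\dots\le\lambda_\nu$ below one thus satisfy $\nu\le T$ and $\lambda_j\ge(j/T)^{1/q}$. It follows that

$$\prod_{j=1}^\nu\lambda_j^{-1}\le\Big(\frac{T^\nu}{\nu!}\Big)^{1/q}\le e^{T/2}.\tag{13}$$

**Counting large eigenvalues.** On $\mathcal V_\omega$, Equations 11 and 12 give $Z\le\Pi_\omega A^{-1}\Pi_\omega+E_\omega\le2A^{-1}+3E_\omega$. On this subspace, therefore,

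$$M\le8A^{-1}+20E_\omega\le\bar\kappa A^{-1},\qquad\bar\kappa=8+20\lambda_{\max}(E_\omega A).$$

Hence at most $T$ eigenvalues of $MA$ exceed $\bar\kappa$.

**The residual polynomial.** Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil\sqrt{\bar\kappa}\rceil$, and put

$$g(x)=\frac{\bar\kappa}{2\ell^2x}\big(1-\mathsf T_\ell(1-2x/\bar\kappa)\big).$$

This polynomial has degree $\ell-1$, with $g(0)=1$ and $0\le g(x)\le1/x$ on $[1,\bar\kappa]$. Let $p_0$ be the Chebyshev polynomial for $[1,\bar\kappa]$ of degree $k_0=\lceil T\sqrt{\bar\kappa}\rceil$, normalized by $p_0(0)=1$. On that interval, $|p_0|\le2e^{-2k_0/\sqrt{\bar\kappa}}\le2e^{-2T}$. Define

$$p(x)=p_0(x)\prod_{j=1}^\nu\Big[\Big(1-\frac x{\lambda_j}\Big)g(x)\Big]\prod_{\lambda>\bar\kappa}\Big(1-\frac x\lambda\Big),$$

where the last product runs over eigenvalues of $MA$.

We have $p(0)=1$, and $p$ vanishes at every eigenvalue outside $[1,\bar\kappa]$. On that interval, the $j$-th bracket has modulus at most $1/\lambda_j$, and the last product has modulus at most one. Equation 13 gives $|p|\le2e^{-3T/2}\le e^{-T}$ on the whole spectrum.

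By their minimization properties, CG and GMRES achieve this reduction within

$$\deg p\le2T\sqrt{\bar\kappa}+2T+1\le2T\sqrt{\bar\kappa}+\tfrac73T$$

steps. Since $\Lambda\ge8\omega$, we have $\bar\kappa\le21\Lambda/\omega$ and $T\le K/\sqrt8$. The degree is thus at most $\big(2\sqrt{21}+7/(3\sqrt8)\big)K<10K$. If $A\preceq\chi L$, then $\chi\ge1$ and $\bar\kappa\le28\chi$, so the degree is also at most $13T\sqrt\chi$. This proves (a).

**A hard family.** For (b), put

$$\mu=2\omega,\qquad\kappa=\frac\Lambda\mu\ge4,\qquad\zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad m=\Big\lfloor\frac{T\sqrt\kappa}4\Big\rfloor,\qquad N=2m.$$

Then $K=T\sqrt{2\kappa}\ge N$. Let $D$ be the Laplacian of the path on $N$ vertices, with diagonal $(1,2,\dots,2,1)$. Define

$$Y=\mu I+c\big(D+(1-\zeta)\boldsymbol e_N\boldsymbol e_N^\top\big),\qquad c=\frac{\Lambda-\mu}4=\frac{\mu\zeta}{(1-\zeta)^2}.$$

Gershgorin's theorem gives $\mu I\preceq Y\preceq\Lambda I$.

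Let $\mathcal V$ be spanned by $N$ orthonormal real eigenvectors of $L$ with eigenvalues in $[\omega,2\omega]$. Given an orthonormal basis $v_1,\dots,v_N$ of $\mathcal V$, let $A$ act as $Y$ in this basis and as $L$ on $\mathcal V^\perp$. Every such $A$ satisfies Equation 8.

The network is zero on $\mathcal V$ and equals $L^{-1}$ on $\mathcal V^\perp$, so it does not depend on the basis. The eigenvalues of $D$ are $4\sin^2(j\pi/(2N))\ge4j^2/N^2$ for $0\le j<N$. Comparing the sum with an integral gives

$$\|Y^{-1}\|_F^2\le\mu^{-2}\sum_{j\ge0}\Big(1+\frac{(\kappa-1)j^2}{N^2}\Big)^{-2}\le\mu^{-2}\Big(1+\frac N{\sqrt{\kappa-1}}\Big)\le\frac{1+T}{4\omega^2}.$$

The loss is therefore at most $\omega^{-\gamma}\|Y^{-1}\|_F^2\le\eta(1+T)/(4T)\le\eta$.

**Answering the queries.** Fix $v_1$, and take the right-hand side $c(1-\zeta)v_1$. Substitution shows that the solution is

$$u=\sum_{j=1}^N\zeta^jv_j,\qquad\|u\|_A^2=c(1-\zeta)\zeta=\frac{\mu\zeta^2}{1-\zeta}.$$

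Suppose the algorithm makes $k\le K/12-1$ queries. Then $2k+2\le K/6\le T\sqrt\kappa/4$, so $2k+2\le m$.

We choose the basis while the algorithm runs. Before query $i$, the vectors $v_1,\dots,v_{2i-1}$ are fixed. Choose $v_{2i}$ so that the $\mathcal V$-component of the query lies in the span of $v_1,\dots,v_{2i}$, and then choose any orthonormal $v_{2i+1}$. Because $Y$ is tridiagonal, these vectors determine the answer, whatever the later choices are.

Finally, choose $v_{2k+2}$ in the same way for the output $\hat u$, and complete the basis. Then $\hat u$ is orthogonal to $v_{m+1},\dots,v_{2m}$, so

$$\frac{\|u-\hat u\|_A^2}{\|u\|_A^2}\ge\frac{1-\zeta}{\zeta^2}\sum_{j=m+1}^{2m}\zeta^{2j}=\frac{\zeta^{2m}(1-\zeta^{2m})}{1+\zeta}.$$

For $\kappa\ge4$, we have $2/\sqrt\kappa\le\log(1/\zeta)\le3/\sqrt\kappa$. Also $T\sqrt\kappa/8\le m\le T\sqrt\kappa/4$. Hence $\zeta^{2m}\le e^{-T/2}<1/2$ and $\zeta^m\ge e^{-3T/4}$. The relative error is at least $\frac12e^{-3T/4}$, which exceeds $e^{-T}$ for $T\ge3$. $\square$

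### A.5 Proof of Corollary 3.1

All constants below are independent of $h$. For $k=0,1,2$, Parseval's identity shows that $\|L^{k/2}x\|$ is equivalent to the discrete $H^k$ norm defined by forward differences. By the discrete product rule, multiplication by a $C^2$ function is bounded in these norms. A centered difference loses one order. Therefore

$$\|V^\top x\|\le C\|L^{1/2}x\|,\qquad\|L^{a-1}V^\top L^{-1}\|\le C,$$

with $a=3/2$ in general and $a=2$ when all $c_j$ vanish.

The first estimate bounds $\|L^{-1}A\|\le1+\|V^\top L^{-1}\|$. It also gives

$$\|Lx\|\le\|A^\top x\|+C\|Lx\|^{1/2}\|x\|^{1/2}.$$

Young's inequality then yields $\|Lx\|\le(2+C^2\|A^{-1}\|)\|A^\top x\|$, so $\|A^{-1}L\|$ is bounded. Finally,

$$(A^{-1}-L^{-1})L^a=-(A^{-1}L)(L^{-1}VL^{a-1})$$

is bounded by the second estimate. Thus Equation 7 holds with $b=1$. We conclude by Lemma 2.1(a) and Theorem 2.3 with $\eta=\varepsilon/\delta$. $\square$

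### A.6 Proof of Corollary 3.2

Let $g$ be the inverse of $u\mapsto u+u^3/3$, so that $\mathcal G(s)=g(A_0^{-1}s)$ entrywise. We have $g'=(1+g^2)^{-1}$. By induction, every derivative of $g$ is a rational function of $g$ that has no real poles and vanishes at infinity. All these derivatives are therefore bounded.

**Smoothness of the solution map.** Put $v=A_0^{-1}\Pi s$ and $\tilde v=A_0^{-1}\Sigma^{1/2}z$, which have the same law. Each derivative of $A_0^{-1}s_t(z)$ at $t=0$ is $\pm v$ or $\pm\tilde v$. The chain rule gives

$$\big\|\partial_t^p\mathcal G(s_t(z))|_{t=0}\big\|\le C_p\sum_{j=1}^p\big(\|v\|_{L^{2j}}+\|\tilde v\|_{L^{2j}}\big)^j.$$

The eigenvalues of $L$ are bounded below by a constant times $1+|\xi|^2$. In two dimensions, the Hausdorff–Young and Hölder inequalities thus give the first step in

$$\|v\|_{L^{2j}}\le C_j\|L^{1/2}v\|\le C_j\sigma^{-1}\|L^{-1/2}s\|.$$

The second step uses $\|L^{1/2}A_0^{-1}L^{1/2}\|\le\sigma^{-1}$. Every moment of the norm of the Gaussian vector $L^{-1/2}s$ is controlled by $\operatorname{tr}L^{-1-\gamma}$, which is bounded in $h$ because $\gamma>0$. Equation 5 therefore holds with some $H\ge1$ that depends only on $p,\gamma,\tau,\sigma$.

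**Operator bounds.** Since $A^{-1}=\operatorname{diag}(g'(A_0^{-1}s))A_0^{-1}$ and $0<g'\le1$, we have $\|A^{-1}L^{1/2}\|\le(\sigma\tau)^{-1}$. Equation 7 holds for every source with

$$(a,b)=(\tfrac12,0),\qquad\beta=\frac{1+\sigma^{-1}}\tau,\qquad\Lambda=\|A\|.$$

Take $\eta=9H^{2/p}\varepsilon^{1-1/p}/\delta$. The projector $\Pi_\omega$ does not depend on $s$, so Lemma 2.1(b) applies. Markov's inequality and Theorem 2.3 complete the proof. $\square$
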